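# When Does Kernel Warping Respect the Next Layer?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel warping builds invariances into a reproducing kernel Hilbert space (RKHS) by enlarging its norm while keeping its functions. We ask what it does to the RKHS of the *next* layer, when that layer is a nonlinear homogeneous dot-product kernel on an infinite-dimensional patch space. For every non-scalar change of metric of rank at least two, we decide whether the new RKHS lies inside the old one. It does exactly when the change is a trace-class warp, up to scale, and the kernel's Taylor coefficients satisfy an explicit averaging inequality. Even then, some squared norms drop by a factor arbitrarily close to $\det(I+K_z)^{1/2}$ or larger, where $K_z$ is the Gram matrix of the invariances. The ReLU kernel attains this bound. For the Gaussian and polynomial kernels, the two spaces share only linear functions.

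## 1 Introduction

Prior knowledge of invariance often says that certain linear functionals $\langle z_i,f\rangle$ of a predictor should be small. Building on the data-dependent kernels of [2], [1] added their squares to the squared RKHS norm, and inserted the resulting warp between the layers of a convolutional kernel network (CKN) [3]. At the last layer this is a regularizer: the functions stay the same and no norm decreases. [1, Appendix C] left for future work the corresponding monotonicity, on all patches, for a warp at an intermediate layer.

A more basic question comes first. *After a warp, does the next layer still compute functions from its original RKHS? If so, how much cheaper can they become?* We answer it for all homogeneous dot-product kernels on an infinite-dimensional patch space. In particular, when the same function of the patch is measured before and after warping, monotonicity fails for every nonlinear kernel and every nonzero warp.

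Inclusion of RKHSs was reduced to domination of kernels by [4], and was worked out for translation-invariant kernels by [5]. Closest to our estimates, [6] bounded composition with a matrix $W$ on a Sobolev space of order $s>d/2$ on $\mathbb R^d$ by $\max\{1,\|W\|^s\}\det(W^*W)^{-1/4}$. For ReLU kernels, [7] gave a Sobolev-type description in fixed dimension, and [8] expanded an anisotropic kernel around the isotropic one. These analyses use Fourier or spherical-harmonic expansions in finite dimension, whereas hidden patch spaces are typically infinite-dimensional. Our bounds are dimension-free and two-sided, and our conditions are both necessary and sufficient.

In operator theory, [9] showed that all disk automorphisms act boundedly on a weighted Hardy space exactly when its weight is slowly oscillating. Theorem 1 is in that spirit. Here, however, even the one-sided version of that pointwise condition is too strong, and the answer is an averaged condition of the kind introduced by [10].

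All proofs are in Appendix A, and Appendix B applies the results to CKNs.

## 2 Warping a Hidden Layer

Let the patch space $E$ be a separable real Hilbert space, infinite-dimensional unless stated otherwise. The next layer has the kernel

$$
k(x,y)=\|x\|\|y\|\,\kappa\Big(\frac{\langle x,y\rangle}{\|x\|\|y\|}\Big),\qquad \kappa(s)=\sum_{n\ge0}b_ns^n,\quad b_n\ge0,\quad\sum_nb_n<\infty,
$$

with $k=0$ if $x=0$ or $y=0$. Its RKHS is $\mathcal H$. We call $\kappa$ *nonlinear* if $b_n>0$ for some $n\ne1$.

Given representers $z_i\in E$, put $S=\sum_iz_i\otimes z_i$. By the Woodbury identity, the warp of [1] replaces the inner product $\langle x,y\rangle$ of two features by $\langle(I+S)^{-1}x,y\rangle$. For any positive semidefinite (PSD) trace-class $S$, we call $(I+S)^{-1}$ a *trace-class warp* and write

$$
\Delta=\det(I+S)^{1/2},\qquad \Lambda=1+\|S\|.
$$

For finitely many representers, $\Delta=\det(I+K_z)^{1/2}$.

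More generally, let $A$ be any bounded PSD operator, and let $\mathcal H_A$ be the RKHS of $k_A(x,y)=k(A^{1/2}x,A^{1/2}y)$. This covers every bounded linear map $W$ placed before the layer, with $A=W^*W$. Define the *gain*

$$
G(A)=\inf\{C:\ Ck-k_A\text{ is a PSD kernel}\}.
$$

By [4] (see also [5, Section 2]), $G(A)$ is the squared norm of $f\mapsto f\circ A^{1/2}$ on $\mathcal H$. It is finite exactly when $\mathcal H_A\subseteq\mathcal H$, and then

$$
G(A)=\sup_{0\neq f\in\mathcal H_A}\|f\|_{\mathcal H}^2\big/\|f\|_{\mathcal H_A}^2 .
$$

So no norm decreases if and only if $G(A)\le1$.

**Property 1.** (a) $G(\lambda A)=\lambda G(A)$ for $\lambda>0$, and $G(A^r)\le G(A)^r$ for integers $r\ge1$.

(b) There is $\lambda\in[0,\|A\|]$ such that $G(A_F\oplus\lambda I)\le G(A)$ for every finite-dimensional subspace $F$. Here $A_F$ is the compression of $A$ to $F$, and the direct sum acts on $F\oplus\ell^2\cong E$.

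## 3 The Function Space after Warping

For each parity, let $n_0$ be the least $n\neq1$ of that parity with $b_n>0$, if there is one. We call $c_m=b_{n_0+2m}$, $m\ge0$, a *chain* of $\kappa$. A nonlinear $\kappa$ has one or two chains.

**Definition 1.** $\kappa$ is *admissible* if each chain is strictly positive and satisfies, for some $D<\infty$,

$$
\Big(\sum_{|i|<\sqrt t}c_{m+i}\Big)\Big(\sum_{|i|<\sqrt t}\frac1{c_{m+t+i}}\Big)\le Dt\qquad\text{for all integers }1\le t\le m. \tag{1}
$$

Power laws satisfy (1), and geometrically decaying chains do not. The pointwise condition "$c_m\le Dc_{m'}$ for $m\le m'\le2m+1$" implies (1), but Appendix B shows that it is strictly stronger.

**Theorem 1.** *Let $\kappa$ be nonlinear. Let $A\ne I$ be PSD, of rank at least two, and scaled so that $\|A\|=1$. Then $\mathcal H_A\subseteq\mathcal H$ if and only if $A$ is a trace-class warp and $\kappa$ is admissible. In that case*

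$$
\Delta\le G(A)\le C\Lambda^C\Delta,
$$

*where $C$ depends only on $\kappa$.*

The theorem does not assume that $A$ is a warp: the next layer forces this form. Its lower bound is the same for all kernels. For power laws we can also identify the exponent of $\Lambda$.

**Theorem 2.** *Let $\kappa$ be nonlinear, with every chain satisfying $c_m\asymp(m+1)^{-p}$ for a common $p>1$. Put $\gamma=\max\{p-\frac52,0\}$. Then every trace-class warp satisfies*

$$
\Lambda^\gamma\Delta\le G(A)\le C\Lambda^\gamma\Delta,
$$

*where $C$ depends only on $\kappa$. For the ReLU (degree-one arc-cosine) kernel $\kappa_1$ of [11], and for its tangent kernel $\kappa_1(s)+s\kappa_1'(s)$, we have $G(A)=\Delta$.*

ReLU has $p=5/2$. It therefore has the fastest power-law decay that is compatible with the smallest possible gain. For very smooth kernels, inclusion fails in a much stronger sense.

**Theorem 3.** *Let $\kappa$ be entire, for example $e^{s-1}$ or a polynomial. Let $2\le\dim E\le\infty$, and let $A$ be PSD, injective and not a multiple of $I$. Then every function in $\mathcal H\cap\mathcal H_A$ is linear.*

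## 4 Warping as a Pair of Random Walks

Call $A$ *elementary* if $A=\operatorname{diag}(a_1,\dots,a_d,1,1,\dots)$ in some orthonormal basis $(e_i)$, with all $a_i\in(0,1]$. Write $q_i=1-a_i$. Then $\Delta=\prod_ia_i^{-1/2}$ and $\Lambda=1/\min_ia_i$.

We use coordinates in which the warp does not depend on $\kappa$. For a multi-index $\alpha$ of degree $|\alpha|=n\ne1$, put

$$
\psi_\alpha(x)=\frac{g_n\|x\|^{1-n}x^\alpha}{\sqrt{\alpha!}},\qquad g_n=2^{n/2}\Gamma\Big(\frac{n-1}2\Big),\qquad \rho_n=\frac{g_n^2}{n!},\qquad\omega_n=\frac{\rho_n}{b_n}.
$$

Stirling's formula gives $\rho_n\asymp(n+1)^{-5/2}$. Let $\|u\|_\omega^2=\sum_\alpha\omega_{|\alpha|}u_\alpha^2$, with $\omega_n=\infty$ when $b_n=0$, and $0\cdot\infty=0$. With $q=1-a$, define

$$
\tau_a(j+2l,j)=a^{j/2}\frac{(q/2)^l}{l!}\sqrt{\frac{(j+2l)!}{j!}}\quad(j,l\ge0),\qquad T_{\beta\alpha}=\prod_i\tau_{a_i}(\beta_i,\alpha_i), \tag{2}
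$$

where all other entries of $\tau_a$ vanish. This $\tau_a$ is the matrix of $F(\xi)\mapsto e^{q\xi^2/2}F(\sqrt a\,\xi)$ in the Fock basis $\xi^j/\sqrt{j!}$ of [12].

**Lemma 1.** *For elementary $A$, we have $\|T\|_\omega^2\le G(A)\le\max\{1,\|T\|_\omega^2\}$, where $\|T\|_\omega$ is the operator norm.*

The entries of $T$ factor into a random step up and a random step down. Call $t=(|\beta|-|\alpha|)/2$ the *jump*.

**Lemma 2.** *There are Markov kernels $P,Q$ on multi-indices with $T_{\beta\alpha}^2=\Delta\,P(\alpha,\beta)Q(\beta,\alpha)$. Under $P(\alpha,\cdot)$, the law of the jump is a mixture of Poisson laws. Under $Q(\beta,\cdot)$, the jump is a sum of at most $\lfloor|\beta|/2\rfloor$ independent Bernoulli variables with parameters among the $q_i$.*

A jump of size about $t$ fluctuates by about $\sqrt t$, which explains the windows in (1). Theorem 1 rests on the following three estimates, in which $\kappa$ is nonlinear.

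**Lemma 3.** *If $G(a\oplus I)<\infty$ for some $a\in(0,1)$, then $\kappa$ is admissible.*

**Lemma 4.** *If $\kappa$ is admissible and $A$ is elementary, then $G(A)\ge\Delta$.*

**Lemma 5.** *If $\kappa$ is admissible and $A$ is elementary, then $G(A)\le C\Lambda^C\Delta$ with $C=C(\kappa)$.*

## 5 Conclusion

A warp before a nonlinear homogeneous layer either introduces new functions or makes some existing ones cheaper, by a factor governed by a determinant. Our upper bounds restrict to any subset of patches. The lower bounds concern the norm on all patches, and we do not claim them for a fixed data set.

## References

[1] Y. Ma, V. Ganapathiraman, X. Zhang. Learning invariant representations with kernel warping. AISTATS, 2019.

[2] V. Sindhwani, P. Niyogi, M. Belkin. Beyond the point cloud: from transductive to semi-supervised learning. ICML, 2005.

[3] A. Bietti, J. Mairal. Group invariance, stability to deformations, and complexity of deep convolutional representations. JMLR, 2019.

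[4] N. Aronszajn. Theory of reproducing kernels. Trans. AMS, 1950.

[5] H. Zhang, L. Zhao. On the inclusion relation of reproducing kernel Hilbert spaces. arXiv:1106.4075.

[6] Y. Hashimoto, S. Sonoda, I. Ishikawa, A. Nitanda, T. Suzuki. Koopman-based generalization bound: new aspect for full-rank weights. ICLR, 2024.

[7] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.

[8] J. Lobo et al. How does feature learning reshape the function space? arXiv:2605.17718.

[9] P. Lefèvre, D. Li, H. Queffélec, L. Rodríguez-Piazza. Characterization of weighted Hardy spaces on which all composition operators are bounded. Analysis & PDE 18(8), 2025.

[10] B. Muckenhoupt. Weighted norm inequalities for the Hardy maximal function. Trans. AMS, 1972.

[11] Y. Cho, L. Saul. Kernel methods for deep learning. NIPS, 2009.

[12] V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. Comm. Pure Appl. Math., 1961.

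## A Proof

We write $(s)_l=s(s+1)\cdots(s+l-1)$.

**Proof of Property 1.** Part (a) follows from homogeneity and from the description of $G$ as a squared operator norm.

For (b), choose inductively an orthonormal sequence $(e_l')$ with $\langle Ae_l',e_j'\rangle=0$ for $l\ne j$. Pass to a subsequence with $\langle Ae_l',e_l'\rangle\to\lambda$. For $x=(\xi,y)\in F\oplus\ell^2$, put $J_lx=\xi+\sum_jy_je'_{l+j}$. The second summand tends weakly to zero, so

$$
\langle J_lx,J_lx'\rangle\to\langle x,x'\rangle,\qquad\langle AJ_lx,J_lx'\rangle\to\langle(A_F\oplus\lambda I)x,x'\rangle .
$$

Both kernels are continuous functions of these inner products. Hence positive semidefiniteness of $Ck-k_A$ passes to the limit. □

**Proof of Lemma 1.** For $n=|\alpha|$ with $b_n>0$, let $\phi_\alpha(x)=\sqrt{b_nn!/\alpha!}\,\|x\|^{1-n}x^\alpha$. The multinomial theorem gives $k(x,y)=\sum_\alpha\phi_\alpha(x)\phi_\alpha(y)$. So $\mathcal H$ consists of the sums $f=\sum_\alpha f_\alpha\phi_\alpha$ with square-summable coefficients.

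For any $N$ and any $\xi$ in the open unit ball of $\mathbb R^N=\operatorname{span}(e_1,\dots,e_N)$, define the *shadow*

$$
\tilde f(\xi):=\lim_{l\to\infty}f\big(\xi+\sqrt{1-\|\xi\|^2}\,e_l\big)=\sum_{\alpha\in\mathbb N^N}f_\alpha\sqrt{b_{|\alpha|}|\alpha|!/\alpha!}\;\xi^\alpha. \tag{3}
$$

To see the equality, note that the remaining nonzero terms have $\alpha_l>0$ and support in $\{1,\dots,N,l\}$. These index sets are disjoint for different $l>N$, so their contribution tends to zero by Cauchy–Schwarz. The same inequality shows that the series in (3) is holomorphic on the complex unit ball.

The shadows determine the coefficients, so the $\phi_\alpha$ form an orthonormal basis. In particular $\|\psi_\alpha\|_{\mathcal H}^2=\omega_{|\alpha|}$.

Now $g_{n+2l}/g_n=2^l(\frac{n-1}2)_l$. For $\|x\|=1$, the binomial series therefore gives

$$
\begin{aligned}
\psi_\alpha(A^{1/2}x)&=\frac{g_na^{\alpha/2}x^\alpha}{\sqrt{\alpha!}}\Big(1-\sum_iq_ix_i^2\Big)^{(1-n)/2}\\
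&=\frac{g_na^{\alpha/2}}{\sqrt{\alpha!}}\sum_J\Big(\frac{n-1}2\Big)_{|J|}\frac{q^J}{J!}x^{\alpha+2J}=\sum_\beta T_{\beta\alpha}\psi_\beta(x).
\end{aligned}
$$

If $G(A)<\infty$, taking shadows shows that this is the expansion in $\mathcal H$, whence $\|T\|_\omega^2\le G(A)$. Conversely, if $T$ is bounded, the identity shows that it represents composition with $A^{1/2}$ on the closed span of the $\psi_\alpha\in\mathcal H$. The orthogonal complement consists of linear functions. It is invariant, and composition is a contraction on it. □

**Proof of Lemma 2.** Put $s=\lceil j/2\rceil+\frac12$ and $h=\lfloor j/2\rfloor$. Then $(j+2l)!/j!=4^l(s)_l(h+1)_l$ and $s+h=j+\frac12$. Hence

$$
\tau_a(j+2l,j)^2=a^{-1/2}\cdot\Big[\frac{(s)_l}{l!}a^sq^l\Big]\cdot\Big[\binom{h+l}{l}a^hq^l\Big]. \tag{4}
$$

For fixed $j$, the first bracket is a negative binomial law in $l$, which is a gamma mixture of Poisson laws. For fixed $j'=j+2l$, the second bracket is the binomial law with $\lfloor j'/2\rfloor$ trials and parameter $q$. Take the product over the coordinates, and note that independent sums of Poisson mixtures are Poisson mixtures. □

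**Notation for one chain.** Since $T$ preserves parity, we treat the chains separately. Say that $\alpha$ has *level* $m$ if $|\alpha|=n_0+2m$, and set

$$
w_m=\omega_{n_0+2m},\qquad \Sigma(m,t)=\sum_{|i|<\sqrt t}w_{m+i}^{-1},\qquad\Omega(m,t)=\sum_{|i|<\sqrt t}w_{m+i}.
$$

Every index $j$ occurring in (1) has $j+1\asymp m$, so the corresponding values of $\rho$ are comparable. Thus (1) is equivalent, with another constant $D\ge1$, to

$$
\Sigma(m,t)\,\Omega(m+t,t)\le Dt\qquad(1\le t\le m). \tag{5}
$$

This implies $w_{m+t}\le Dt\,w_m$. One can move from any level $m\ge1$ to any $m'\ge m$ in at most $1+\log_2m'$ such steps. So (5) gives

$$
\max_{0\le m\le m'}w_{m'}/w_m\le e^{o(m')}. \tag{6}
$$

**Proof of Lemma 3.** By Property 1(a) we may assume $a\le\frac12$. Write $G=G(a\oplus I)$. The squared entry of $T$ from $(0,n_0+2m)$ to $(2,n_0+2m)$ is $q^2/2$. Lemma 1 gives $w_{m+1}\le2Gq^{-2}w_m$. Hence the chain is positive. Also (5) holds for $t$ in any bounded range, because each index in the second window exceeds each index in the first by an amount in $[0,3t]$.

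Now let $t\le m$ be large, and put $j_0=\lfloor at/q\rfloor\le m$. Consider $j=j_0+i$ and $j'=j_0+t+i'$ with $|i|,|i'|<\sqrt t$. Then $j\asymp j'\asymp t$ and $|j-aj'|\le1+2\sqrt t$.

For $l=j'-j$ we have $(j+\frac12)_l/(j+1)_l\ge j/j'$. So (4) and the de Moivre–Laplace local limit theorem give

$$
\tau_a(2j',2j)\ge\sqrt{j/j'}\binom{j'}{j}a^jq^{j'-j}\ge\frac{\delta}{\sqrt t},
$$

where $\delta>0$ and the threshold for $t$ depend only on $a$.

The multi-index $(2j,\,n_0+2(m-j_0))$ has level $m+i$. Let $u$ take the value $1/w_{m+i}$ there for $|i|<\sqrt t$, and vanish elsewhere. Then $\|u\|_\omega^2=\Sigma(m,t)$. At $(2j',\,n_0+2(m-j_0))$, which has level $m+t+i'$, the vector $Tu$ is at least $\delta\Sigma(m,t)/\sqrt t$. Therefore

$$
\delta^2t^{-1}\Sigma(m,t)^2\,\Omega(m+t,t)\le G\,\Sigma(m,t),
$$

which is (5). □

**Proof of Lemma 4.** Assume $G=G(A)<\infty$, and fix a chain. The map $\tau_a$ sends $e^{\theta\xi^2/2}$ to $e^{\theta'\xi^2/2}$, where $1-\theta'=a(1-\theta)$. The squared Fock coefficient of $e^{\theta\xi^2/2}$ in degree $2j$ is $\binom{2j}j4^{-j}\theta^{2j}$. For $\theta\in(0,1)^d$, define $X_i(\theta)$ by

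$$
\sum_iX_i(\theta)z^i=\prod_{r\le d}(1-\theta_r^2z)^{-1/2}.
$$

Take the tensor product of these coefficient vectors in the first $d$ coordinates, truncated at total degree $2M$. Give coordinate $d+1$ the exponent $n_0+2h$. Since $T$ never lowers degrees, truncation does not affect the image up to that degree. Lemma 1 yields, for all $h,M\ge0$,

$$
\sum_{i\le M}w_{h+i}X_i(\theta')\le G\sum_{i\le M}w_{h+i}X_i(\theta). \tag{7}
$$

We now average over $h$ to remove the weight. Let $R_N=\sum_{h\le N}1/c_h$. It tends to infinity because $c$ is bounded, and it is subexponential by (6). So $R_{N+M}/R_N\to1$ along a subsequence. Since $\rho_{n+2}/\rho_n\to1$, we also have for each fixed $i$

$$
\sum_{h\le N}w_{h+i}/\rho_{n_0+2h}\sim R_{N+i}.
$$

Divide (7) by $\rho_{n_0+2h}R_N$, sum over $h\le N$, and pass to the limit along the subsequence. Letting $M\to\infty$ then gives

$$
G\ge\prod_{r\le d}\Big(\frac{1-\theta_r^2}{1-\theta_r'^{\,2}}\Big)^{1/2}.
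$$

The right side tends to $\Delta$ as all $\theta_r\uparrow1$. □

The upper bound needs an estimate on the jump laws. For $r\ge0$ let $B_r=\{t\in\mathbb N:r^2<t\le(r+1)^2\}$. For a law $\pi$ on $\mathbb N$, put $\Phi(\pi)=\sum_r(r+1)\max_{B_r}\pi$.

**Property 2.** *$\Phi(\pi)$ is bounded by an absolute constant if $\pi$ is a Poisson mixture, or the law of a sum of independent Bernoulli variables with parameters at most $1/4$.*

*Proof.* By convexity of $\Phi$, mixtures reduce to single Poisson laws. In either case $\pi$ is then log-concave, hence unimodal, and its mean $\mu$ and variance $V$ satisfy $\frac34\mu\le V\le\mu$. Its characteristic function has modulus at most $e^{-V(1-\cos\vartheta)}$, so Fourier inversion gives $\max\pi=O((1+\mu)^{-1/2})$.

Let $t_0$ be a mode. If $t_0>2\mu$, Chebyshev's inequality gives $\pi(t_0)\le2/t_0$. So in all cases $\max\pi=O((1+t_0)^{-1/2})$.

Let $t_0\in B_{r_0}$, with $r_0=0$ if $t_0=0$. The blocks with $|r-r_0|\le1$ contribute $O(1)$ to $\Phi$. By unimodality,

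$$
\max_{B_r}\pi\le\frac{\pi(B_{r-1})}{2r-1}\quad(r\ge r_0+2),\qquad \max_{B_r}\pi\le\frac{\pi(B_{r+1})}{2r+3}\quad(r\le r_0-2).
$$

The other blocks therefore contribute $O(1)$ in total. □

**Proof of Lemma 5.** We use Schur's test on one chain, with all sums restricted to pairs in that chain having $T_{\beta\alpha}\ne0$. For any positive $v=v(\alpha,\beta)$, Lemma 2 and Cauchy–Schwarz give

$$
(Tu)_\beta^2\le\Delta\Big(\sum_\alpha\frac{Q(\beta,\alpha)\,v}{\omega_{|\alpha|}}\Big)\Big(\sum_\alpha\frac{P(\alpha,\beta)\,\omega_{|\alpha|}u_\alpha^2}{v}\Big).
$$

Multiplying by $\omega_{|\beta|}$ and summing, we obtain

$$
\|T\|_\omega^2\le\Delta\cdot\sup_\alpha\sum_\beta P(\alpha,\beta)\frac{\omega_{|\beta|}}v\cdot\sup_\beta\sum_\alpha Q(\beta,\alpha)\frac v{\omega_{|\alpha|}}. \tag{8}
$$

Suppose first that $\Lambda\le4/3$, so all $q_i\le1/4$. If $\alpha,\beta$ have levels $m$ and $m'=m+t$, choose

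$$
v=\Omega(m',t)/\sqrt t\quad\text{if }1\le t\le m,\qquad v=w_{m'}\quad\text{otherwise}.
$$

For fixed $m$ and for fixed $m'$, respectively, we have

$$
\sum_{t\in B_r,\ t\le m}\frac{w_{m+t}}{\Omega(m+t,t)}\le2,\qquad\sum_{t\in B_r,\ t\le m'/2}\frac{w_{m'-t}^{-1}}{\Sigma(m'-t,t)}\le2. \tag{9}
$$

Indeed, $B_r$ splits into two intervals of diameter at most $r$. Within one interval, every denominator is a sum containing all the numerators.

Let $\pi$ and $\pi'$ be the jump laws under $P(\alpha,\cdot)$ and $Q(\beta,\cdot)$. By (9), the $P$-sum in (8) is at most $1+2\Phi(\pi)$. We split the $Q$-sum into three ranges.

- The term $t=0$ contributes at most $1$.
- For $1\le t\le m'/2$, (5) gives $v\le D\sqrt t/\Sigma(m'-t,t)$. By (9), these terms contribute at most $2D\Phi(\pi')$.
- For $t>m'/2$, Markov's inequality applied to $2^t$ gives $\pi'(t>m'/2)\le(5/4)^{m'+n_0}2^{-m'/2}$. This decays exponentially in $m'$, so by (6) these terms contribute a bounded amount.

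Property 2 and Lemma 1 now give $G(A)\le C_0\Delta$ with $C_0=C_0(\kappa)\ge1$.

For $\Lambda>4/3$, apply this to $A^{1/r}$ with $r=\lceil\log\Lambda/\log(4/3)\rceil$. Property 1(a) gives $G(A)\le C_0^r\Delta\le C\Lambda^C\Delta$. □

**Proof of Theorem 1.** Suppose $\kappa$ is admissible and $A=(I+S)^{-1}$ with $S$ trace class. Keeping the $d$ largest eigenvalues of $S$ gives elementary operators $A_d$ with $k_{A_d}\to k_A$ pointwise. Lemma 5 then gives the upper bound, and hence the inclusion.

Conversely, suppose $G=G(A)<\infty$. Take $\lambda\le1$ from Property 1(b), and fix $n\ne1$ with $b_n>0$.

*Step 1: $\lambda>0$.* Choose a plane $F$ with $A_F=\operatorname{diag}(a_1,a_2)$ positive definite. If $\lambda=0$, composing $\psi_{(n,0)}$ with $(A_F\oplus0)^{1/2}$ gives a member of $\mathcal H$. Its shadow is a nonzero multiple of $\xi_1^n(a_1\xi_1^2+a_2\xi_2^2)^{(1-n)/2}$. This function is positively homogeneous of degree one and is not linear. So it is not differentiable at $0$, contradicting (3).

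*Step 2: $\lambda=1$.* Otherwise some unit vector $e$ has $\langle Ae,e\rangle>\lambda$. By Property 1, after scaling and taking a power, $G(a\oplus I)<\infty$ for some $a>2$. The image of $\psi_{(0,n)}$ has shadow proportional to $\xi_2^n(1+(a-1)\xi_1^2)^{(1-n)/2}$. Since $(1-n)/2$ is not a nonnegative integer, this is singular inside the complex unit ball. That again contradicts (3).

*Step 3: $\kappa$ is admissible.* On the unit sphere, the values $\langle Ae,e\rangle$ form a nondegenerate interval with supremum $1$. One of them lies in $(0,1)$, so Property 1(b) and Lemma 3 apply.

*Step 4: $A$ is a trace-class warp.* By Lemma 4, that interval misses $(0,G^{-2})$. Hence $A\succeq G^{-2}I$, and every $A_F\oplus I$ is elementary. Applying Lemma 4 again,

$$
\operatorname{tr}(I_F-A_F)\le-\log\det A_F\le2\log G
$$

for all finite-dimensional $F$. So $I-A$ is trace class, and so is $S=A^{-1}(I-A)\succeq0$. Taking $F$ spanned by the first $d$ eigenvectors of $S$ and letting $d\to\infty$ gives $G\ge\Delta$. □

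**Proof of Theorem 2.** The kernel is admissible, and $w_m\asymp(m+1)^{p-5/2}$. The case $S=0$ is trivial. By the truncation and compression used for Theorem 1, it suffices to treat elementary $A$, with $a_1=1/\Lambda$.

*Upper bound.* Taking $v=\omega_{|\beta|}$ in (8) gives

$$
\|T\|_\omega^2\le\Delta\sup_\beta\sum_\alpha Q(\beta,\alpha)\,\omega_{|\beta|}/\omega_{|\alpha|}. \tag{10}
$$

If $\gamma=0$, the ratios are bounded and we are done. Otherwise let $\eta(j)=\Gamma(j+1+\gamma)/j!$. This is increasing, and $\omega_n\asymp\eta(\lfloor n/2\rfloor)$ on each chain.

Put $M=\lfloor|\beta|/2\rfloor$. By Lemma 2, $\lfloor|\alpha|/2\rfloor$ stochastically dominates $X\sim\operatorname{Bin}(M,1/\Lambda)$. The beta integral gives

$$
\mathbb E\frac1{\eta(X)}=\frac1{\Gamma(\gamma)}\int_0^1y^{\gamma-1}\,\mathbb E(1-y)^X\,dy=\frac1{\Gamma(\gamma)}\int_0^1y^{\gamma-1}\Big(1-\frac y\Lambda\Big)^Mdy\le\frac{\Lambda^\gamma}{\eta(M)}.
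$$

So (10) and Lemma 1 yield $G(A)\le C\Lambda^\gamma\Delta$.

*Lower bound.* For $\gamma=0$ this is Lemma 4. For $\gamma>0$, use (7) with $h=0$ and $M\to\infty$. In one coordinate,

$$
\sum_j(j+1)^\gamma\binom{2j}j4^{-j}\theta_1^{2j}\asymp(1-\theta_1)^{-\gamma-1/2}.
$$

Also $(j+1)^\gamma\le(j+j'+1)^\gamma\le2^\gamma((j+1)^\gamma+j'^\gamma)$. For fixed $\theta_2,\dots,\theta_d$, the term $j'^\gamma$ from the other coordinates contributes only $O((1-\theta_1)^{-1/2})$. Thus, once $\theta_1$ is close enough to $1$,

$$
\sum_iw_iX_i(\theta)\asymp(1-\theta_1)^{-\gamma-1/2}\prod_{r\ge2}(1-\theta_r^2)^{-1/2},
$$

with constants depending only on $\kappa$. The same holds for $\theta'$.

Let $\theta_1\uparrow1$ in (7), and then let the other $\theta_r\uparrow1$. This gives $G(A)\ge\delta\Lambda^\gamma\Delta$ with $\delta=\delta(\kappa)>0$. Applied to $A^r$, it gives $G(A)^r\ge\delta(\Lambda^\gamma\Delta)^r$. Taking $r$-th roots and letting $r\to\infty$ removes $\delta$.

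*ReLU.* Here $\kappa_1(0)=1/\pi$ and $\kappa_1''(s)=1/(\pi\sqrt{1-s^2})$. So there is a single, even chain, on which

$$
\frac{b_{n+2}}{b_n}=\frac{(n-1)^2}{(n+1)(n+2)}=\frac{\rho_{n+2}}{\rho_n}.
$$

Thus $\omega$ is constant. The tangent kernel has coefficients $(n+1)b_n$, so its $\omega$ is decreasing. In both cases (10) gives $G(A)\le\Delta$, and Lemma 4 gives equality. □

**Proof of Theorem 3.** Let $f\in\mathcal H\cap\mathcal H_A$. Restrict it to a plane $F$ on which $A_F=\operatorname{diag}(a_1,a_2)$ with $a_1\ne a_2$. Both entries are positive. Expanding $k$ on $F$ gives

$$
f(x)=\sum_n\|x\|^{1-n}p_n(x),
$$

where $p_n$ is a homogeneous polynomial of degree $n$ with $|p_n(\zeta)|\le\|f\|_{\mathcal H}\sqrt{b_n}\|\zeta\|^n$ on $\mathbb C^2$. There is a second such expansion in the variable $A_F^{1/2}x$. Since $\kappa$ is entire, $b_n^{1/n}\to0$.

The odd part of $f$, evaluated at $(1,s)$, is $\sum_{n\text{ odd}}(1+s^2)^{(1-n)/2}p_n(1,s)$. It extends holomorphically to $\mathbb C\setminus\{\pm\mathrm i\}$ and is $O(|s|)$ at infinity. By the second expansion it also extends to $\mathbb C\setminus\{\pm\mathrm i\sqrt{a_1/a_2}\}$. So it is entire, and hence affine by Liouville's theorem. By homogeneity, the odd part is linear on $F$.

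The even part at $(1,s)$ equals both $\sqrt{1+s^2}\,U(s)$ and $\sqrt{a_1+a_2s^2}\,V(s)$. Here $U$ is holomorphic off the first pair of points, and $V$ is holomorphic off the second. Hence

$$
(1+s^2)U(s)^2=(a_1+a_2s^2)V(s)^2
$$

away from the four points. The right side is holomorphic at $\mathrm i$, so $U$ is meromorphic there. Unless both sides vanish identically, the left has odd order at $\mathrm i$ and the right has even order. So the even part vanishes on $F$.

Thus $f(x+y)=f(x)+f(y)$ whenever $\langle Ax,x\rangle\|y\|^2\ne\langle Ay,y\rangle\|x\|^2$. Such pairs are dense, because the difference is a nonzero polynomial. Since $f$ is continuous, it is additive everywhere and hence linear. □

## B Connection with Convolutional Kernel Networks

Throughout this appendix, $\kappa$ is nonlinear and there are finitely many representers, not all zero.

**Which layers are covered.** A warp of the pixel RKHS commutes with pooling and patch extraction. On a patch of $r$ pixels it becomes $r$ copies of $S$, so Theorem 1 gives $G\ge\det(I+K_z)^{r/2}$. On the continuous patches of [3] it becomes infinitely many copies. That operator is not trace class, so inclusion fails for every nonlinear $\kappa$.

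The results also cover a warp of the whole image fed directly into fully connected homogeneous layers, since such a stack is again a homogeneous dot-product kernel. Among the nonlinear kernels listed in [3] (exponential, inverse polynomial, polynomial, arc-cosine and Vovk's), only the arc-cosine kernel is admissible.

**Some functions are always lost.** The inclusion $\mathcal H\subseteq\mathcal H_A$ is equivalent to $G(A^{-1})<\infty$. But $A^{-1}/\Lambda$ has norm one and differs from $I$ by a noncompact operator, so Theorem 1 rules this out. For the homogeneous Gaussian kernel, Theorem 3 shows that every nonlinear neuron $\|x\|\sigma(\langle g,x\rangle/\|x\|)$ in $\mathcal H$ is lost.

**Restoring monotonicity.** These effects come from normalizing the patch by its warped length. If we normalize by its original length instead, we obtain

$$
\hat k(x,y)=\|x\|\|y\|\,\kappa\Big(\frac{\langle Ax,y\rangle}{\|x\|\|y\|}\Big).
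$$

Since $A^{\otimes n}\preceq I$ for every $n$, the kernel $k-\hat k$ is PSD. So this version decreases no norm at the next layer, for any $\kappa$.

**Averaging in (1) is needed.** Let $d_m$ be the distance from $m$ to the nearest power of two, and take $c_m=(m+1)^{-2}\log(2+d_m)$. Then $c_{3\cdot2^r}/c_{4\cdot2^r}\to\infty$, so the pointwise condition of Section 3 fails.

To verify (1), put $L=\log(2+d_{m+t}+2t)$. The power factors in the two windows are comparable, and the logarithms in the first window are at most $L$. It remains to show that the reciprocal logarithms in the second window have average $O(1/L)$.

- If $d_{m+t}\ge2\sqrt t$, every distance in that window is at least $d_{m+t}/2$, so every logarithm is at least $L/3$.
- Otherwise $L=O(\log(2+t))$, and all but $O(t^{1/4})$ of the distances are at least $t^{1/4}$. The average is then $O(t^{-1/4}+1/\log(2+t))=O(1/L)$.

So this chain satisfies (1).
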